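# A Short Analysis of Fast Pareto Optimization for Subset Selection with Cost Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset selection with cost constraints asks for a set that maximizes a monotone objective $f$ while a monotone cost stays within a budget $B$. Bian, Qian, Neumann and Yu proved that their algorithm FPOMC reaches the approximation ratio $(\alpha_f/2)(1-e^{-\alpha_f})$ in $O(n^2K_B)$ expected time. Here $\alpha_f$ is the submodularity ratio of $f$, and $K_B$ is the largest size of a set within the budget. We give a short, self-contained proof of this theorem for the same algorithm and under the same assumptions. The quality of the solution follows from one telescoping sum, and the running time from a counting argument that never refers to the optimum. The proof gives the slightly better ratio $\alpha_f^2/(1+\alpha_f+\alpha_f^2)$. It also bounds the time needed to recover from a change of budget. The two dynamic guarantees originally deduced from the theorem hold for cardinality constraints, and we show by examples that they fail as stated for general costs.

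## 1 Introduction

This paper concerns the problem

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)\le B, \tag{1}$$

where $V$ has $n$ items and the set functions $f$ and $c$ are monotone. Neither function has to be submodular. Influence maximization [Kempe *et al.*, 2003] and sensor placement [Krause *et al.*, 2008] are standard instances.

The generalized greedy algorithm attains the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$, measured against the optimum for a reduced budget [Zhang and Vorobeychik, 2016; Qian *et al.*, 2017]. So do the evolutionary algorithms POMC [Qian *et al.*, 2017] and EAMC [Bian *et al.*, 2020]. When the budget varies, the adaptive greedy algorithm can lose the ratio, while POMC regains it in a time that depends on its population size [Roostapour *et al.*, 2019].

Bian *et al.* [2021] designed FPOMC for this dynamic setting. Their main theorem (Theorem 6 there) says that FPOMC attains the ratio in $O(n^2K_B)$ expected time, and their statements on budget changes (Theorems 7 and 8) are deduced from its proof. The difficulty is that FPOMC compares solutions with reference points, any of which may be replaced at any time. The original proof therefore rechecks an exponential lower bound on $f$ after each replacement.

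In this paper, we avoid that work by splitting the proof in two. The test that FPOMC applies to a replacement defines a fixed family of sets, which we call *greedy-like*. The family depends on neither the run nor the budget. One telescoping sum shows that a greedy-like set at the edge of the budget, or else the best single item, is a good solution (Lemma 2). A separate count shows that FPOMC soon finds such a set (Lemma 3). Together they prove the main theorem with a better ratio (Theorem 1).

The same lemmas show that FPOMC recovers from a change of budget to $B'$ in $O(nK_{B'}^2)$ expected time (Theorem 2). They give Theorems 7 and 8 of Bian *et al.* [2021] for cardinality constraints. We do not prove those two statements for general costs, because they fail already for additive costs (Examples 1 and 2).

## 2 Subset Selection with Cost Constraints

We work in the setting of Bian *et al.* [2021], and take $n\ge2$ since $n=1$ is trivial. All set functions are monotone and vanish on $\emptyset$. Write $g(v)=g(\{v\})$ and $g(v\mid X)=g(X\cup\{v\})-g(X)$. The *submodularity ratio* $\alpha_g$ is the largest number in $[0,1]$ such that

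$$g(v\mid X)\ge\alpha_g\, g(v\mid Y)\qquad\text{for all }X\subseteq Y,\ v\notin Y. \tag{2}$$

The algorithm sees the cost through an approximation $\hat c$ with $c\le\hat c\le\psi c$, where $\psi=\psi(n)\ge1$. We call $X$ *feasible* if $\hat c(X)\le B$. As in the original theorem, every singleton is feasible and $\hat c(v\mid X)>0$ for all $v\notin X$. In particular, $c(v)>0$ and $\alpha_{\hat c}>0$.

Let $K_B=\max\{|X|:c(X)\le B\}$, and let $\kappa_c=1-\min_v c(v\mid V\setminus\{v\})/c(v)$ be the total curvature of $c$. Put $q=\alpha_c^2(1-\kappa_c)$, which lies in $[0,1]$ by Eq. (2). Approximation ratios refer to a set $\tilde X$ that maximizes $f$ subject to

$$c(\tilde X)\le\frac{\alpha_{\hat c}B}{\psi}\cdot\frac{1+(K_B-1)q}{K_B}. \tag{3}$$

This is the benchmark in Eq. (5) of Bian *et al.* [2021]. The right-hand side is at most $B$, and equals $B$ when $c$ is additive and $\psi=1$.

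## 3 Previous Analyses

This section describes the earlier proofs and what we take from them.

### 3.1 The Generalized Greedy Algorithm

The classical analysis has three parts. The best marginal ratio is bounded below in terms of the remaining gap to the optimum. A recurrence turns this into an exponential bound. Finally, the item that overflows the budget is charged to the best singleton [Khuller *et al.*, 1999]. We keep the first and third parts. For general costs the first is due to Zhang and Vorobeychik [2016] and Qian *et al.* [2017]. It is our Lemma 1, and we include its proof.

### 3.2 The FPOMC Algorithm

The proof of Bian *et al.* [2021] is the only one we know for FPOMC. Later work quotes its conclusions [Liu and Qian, 2024; Zhu *et al.*, 2024]. It cites Lemma 1 and maintains the bound $f(X)\ge(1-e^{-\alpha_f\hat c(X)/B})f(\tilde X)$ on an initial segment of the reference points, along with a second condition on the population. Preserving these conditions takes two and three cases respectively, and both case analyses are invoked again to lengthen the segment.

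From that proof we take the idea of tracking an initial segment and lengthening it by mutations that flip nothing. We need neither the exponential invariant nor the two case analyses.

### 3.3 Algorithms for Additive Costs

For submodular $f$ and additive $c$, the ratio $1/2$ is known for Greedy+Max [Yaroslavtsev *et al.*, 2020], EVO-SMC [Zhu *et al.*, 2024] and POMC [Liu and Qian, 2025]. The first two analyses use a lower bound on the value of a partial solution that is linear in its cost. This idea is also familiar from threshold algorithms [Badanidiyuru *et al.*, 2014]. Our Lemma 2 applies it to sequences of sets that need not be nested.

## 4 The FPOMC Algorithm

We restate Algorithms 1–3 of Bian *et al.* [2021] in set notation.

Given sets $X$ and $Z$, put $a=f(X)-f(Z)$ and $d=\hat c(X)-\hat c(Z)$. The *score* $h_Z(X)$ is $a/d$ if $d>0$, and $Ca-d$ otherwise, where $C$ is a sufficiently large constant. It suffices that $Cd\ge1$ for every positive $d$ that occurs, and $C|a|>\hat c(V)$ for every nonzero $a$ that occurs. The two cases then merge into one formula:

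$$h_Z(X)=\frac{a}{\max\{d,1/C\}}+\max\{-d,0\}. \tag{4}$$

For $Z\ne V$, the local search subroutine returns $Z^+=Z\cup\{v\}$, where $v\notin Z$ maximizes $f(v\mid Z)/\hat c(v\mid Z)$. Ties go to the item of largest index. The maximum ratio equals $h_Z(Z^+)$ and is nonnegative.

A set $Y$ *weakly dominates* $X$, written $Y\succeq X$, if $f(Y)\ge f(X)$ and $\hat c(Y)\le\hat c(X)$. It *dominates* $X$ if, in addition, one inequality is strict. The population $P$ is divided into *levels* $P_j=\{X\in P:|X|=j\}$. A set $Y$ that is *offered* to $P$ is *accepted* if it is feasible and no member of $P_{|Y|}$ dominates it. In that case $Y$ is inserted, replacing the members of $P_{|Y|}$ that it weakly dominates. Each level $j$ may also have a *reference point* $R_j$.

**Algorithm 1 (FPOMC).** Start with $P=\{\emptyset\}$ and $R_0=\emptyset$, and repeat the following iteration. The output is a member of $P$ with the largest $f$ value.

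1. Pick a nonempty level $P_i$ uniformly at random. If $i=0$, let $X=\emptyset$. Otherwise score $P_i$ against the highest reference point below level $i$. With probability $1/2$, let $X$ be a maximizer: $R_i$ if it is one, and a uniformly random one if not. With probability $1/2$, let $X$ be a uniformly random non-maximizer, using the first option if there is none.
2. Flip the membership of each item in $X$ independently with probability $1/n$. Call the result $X'$, and let $j=|X'|$.
3. Offer $X'$. End the iteration if $j=0$ or $X'$ is not accepted.
4. If $R_j$ does not exist, set $R_j=X'$ and end the iteration.
5. Let $Z$ be the highest reference point below level $j$, and compute $Z^+$. End the iteration unless $h_Z(X')\ge\max\{h_Z(R_j),h_Z(Z^+)\}$.
6. Set $R_j=X'$. If $R_j\ne V$, compute and offer $R_j^+$.

Running time is the number of evaluations of sets. An iteration evaluates $X'$ and runs at most two local searches, so it costs at most $2n+1$.

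## 5 Theoretical Analysis

We first prove the main theorem and then turn to changes of the budget. Throughout, $U$ is a singleton of largest $f$ value, and

$$\alpha=\alpha_f,\qquad \phi=\frac{\alpha^2}{1+\alpha+\alpha^2}.$$

### 5.1 Static Cost Constraints

The score in Eq. (4) is negative exactly when $a<0$. For $a\ge0$, it is nondecreasing in $a$ and nonincreasing in $d$. This gives the only two facts about it that we need:

$$Y\succeq X\ \text{ and }\ h_Z(X)\ge0\quad\Longrightarrow\quad h_Z(Y)\ge h_Z(X), \tag{5}$$

$$h_Z(X)\ge\rho\ge0\quad\Longrightarrow\quad f(X)-f(Z)\ge\rho\,\big(\hat c(X)-\hat c(Z)\big). \tag{6}$$

**Lemma 1.** *Every $Z\ne V$ satisfies $h_Z(Z^+)\ge\alpha\,(f(\tilde X)-f(Z))/B$.*

*Proof.* We may assume $\tilde X\ne\emptyset$. Let $\sigma=\sum_{v\in\tilde X}c(v)$. Since $|\tilde X|\le K_B$, some $w\in\tilde X$ has $c(w)\ge\sigma/K_B$. For $v\notin Y$ we have $c(v\mid Y)\ge\alpha_c\,c(v\mid V\setminus\{v\})\ge q\,c(v)$. Building $\tilde X$ item by item, starting with $w$, gives

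$$c(\tilde X)\ge q\sigma+(1-q)c(w)\ge\sigma\cdot\frac{1+(K_B-1)q}{K_B}.$$

Hence $\psi\sigma\le\alpha_{\hat c}B$ by Eq. (3). Put $r=h_Z(Z^+)$. Then

$$\alpha\big(f(\tilde X)-f(Z)\big)\le\sum_{v\in\tilde X\setminus Z}f(v\mid Z)\le r\sum_{v\in\tilde X\setminus Z}\hat c(v\mid Z)\le\frac{r\psi\sigma}{\alpha_{\hat c}}\le rB.$$

The first inequality follows from monotonicity and Eq. (2), by adding the items of $\tilde X\setminus Z$ to $Z$ one at a time. The third uses $\alpha_{\hat c}\,\hat c(v\mid Z)\le\hat c(v)\le\psi c(v)$. □

**Definition 1.** A set $Z$ is *greedy-like* if there are sets $\emptyset=Z_0,Z_1,\dots,Z_m=Z$, with $m\ge0$, such that $Z_i\neq V$ and

$$h_{Z_i}(Z_{i+1})\ge h_{Z_i}(Z_i^+)\qquad\text{for all }i<m.$$

A set $Z$ is *terminal* if $Z=V$ or $\hat c(Z^+)>B$.

**Lemma 2.** *If $Z$ is greedy-like and terminal, then $M=\max\{f(Z),f(U)\}$ is at least $\phi f(\tilde X)$.*

*Proof.* We may assume $M<f(\tilde X)$, so $Z\ne V$. Append $Z_{m+1}=Z^+$ to the sequence in Definition 1. By Eq. (6) with $\rho=0$, the value $f$ never decreases along the sequence, so $f(Z_i)\le M$ for $i\le m$. By Lemma 1, every step therefore has score at least $\rho=\alpha(f(\tilde X)-M)/B$. Summing Eq. (6) over the steps gives

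$$f(Z^+)\ge\rho\,\hat c(Z^+)\ge\rho B=\alpha\big(f(\tilde X)-M\big).$$

On the other hand, Eq. (2) gives $\alpha f(Z^+)\le\alpha f(Z)+f(U)\le(1+\alpha)M$. Thus $\alpha^2(f(\tilde X)-M)\le(1+\alpha)M$, which is the claim. □

It remains to show that FPOMC finds such a set. Call $X$ *covered* if some member of $P_{|X|}$ weakly dominates it. A feasible set is covered as soon as it is offered, and a covered set stays covered because $\succeq$ is transitive. In particular, every reference point is covered.

Call level $j$ *ready* if $R_j$ exists, is greedy-like and differs from $V$, and $R_j^+$ is covered. Let $J$ be the lowest level that is not ready. Then $P_J$ is nonempty, so $J\le K_B$. Call an iteration *final* if it executes step 6 at a level $j\le J$ and the new $R_j$ is terminal.

**Lemma 3.** *From any state with $J\ge1$, a final iteration occurs within $16(K_B+1)(K_B-J+1)$ iterations in expectation. The reference point it installs is greedy-like.*

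*Proof.* Suppose that step 6 is executed at a level $j\le J$. The test in step 5 was made against the greedy-like set $R_{j-1}$, so the new $R_j$ is greedy-like. Unless the iteration is final, $R_j^+$ is feasible and is offered, so level $j$ is ready afterwards. No other step changes an existing reference point. Hence, until a final iteration, $J$ never decreases, and it increases whenever step 6 is executed at level $J$.

Call an iteration a *copy* if step 1 picks a maximizer in $P_J$ and step 2 flips nothing. Whatever the current state, this has probability at least

$$\frac1{K_B+1}\cdot\frac12\cdot\Big(1-\frac1n\Big)^n\ge\frac1{8(K_B+1)}.$$

In a copy, $X'$ is accepted, since members of $P_J$ are feasible and do not dominate one another. If $R_J$ does not exist, step 4 creates it. Otherwise step 5 is reached with $Z=R_{J-1}$, and both $R_J$ and $Z^+$ are covered. The larger of their scores is nonnegative, so by Eq. (5) some member of $P_J$ scores at least as much. So does the maximizer $X'$, and step 6 is executed.

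Thus at most two copies occur for each value of $J$. As $J\le K_B$, a final iteration comes within $2(K_B-J+1)$ copies. □

**Theorem 1.** *In $O(n^2K_B)$ expected time, FPOMC finds a set $X$ with $c(X)\le B$ and*

$$f(X)\ \ge\ \frac{\alpha_f^2}{1+\alpha_f+\alpha_f^2}\,f(\tilde X)\ \ge\ \frac{\alpha_f}{2}\big(1-e^{-\alpha_f}\big)f(\tilde X).$$

*Proof.* By selecting $\emptyset$ and flipping one item, an iteration offers any given singleton with probability at least $1/(en(K_B+1))$. So $U$ and $\emptyset^+$ are both covered after at most $2en(K_B+1)$ expected iterations, and then $J\ge1$. By Lemma 3, a greedy-like terminal set is covered after at most $16K_B(K_B+1)$ further expected iterations. By Lemma 2, $P$ contains from then on a feasible set of value at least $\phi f(\tilde X)$. The expected total is at most $22n(K_B+1)$ iterations, each costing at most $2n+1$.

To compare the ratios, put $s=1-e^{-\alpha}=\int_0^\alpha e^{-t}\,dt$. Convexity gives $s\le\frac\alpha2(1+e^{-\alpha})=\frac\alpha2(2-s)$. Hence $\frac\alpha2s\le\frac{\alpha^2}{2+\alpha}\le\phi$. □

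This completes the proof of Theorem 6 of Bian *et al.* [2021].

### 5.2 Dynamic Cost Constraints

Now let the budget change from $B$ to $B'$, with all singletons still feasible. The original paper does not say what happens to members of $P$ and reference points that become infeasible. We discard them. This convention matters only for the case $B'<B$ of Theorem 2.

Call a run *complete* for $B$ if $U$ is covered and a final iteration has occurred since the budget became $B$. This is the state reached in the proof of Theorem 1.

**Theorem 2.** *Suppose that the budget changes to $B'$ in a run that is complete for $B$. Let $J$ be the lowest level that is not ready just after the change. Then the run becomes complete for $B'$, and so regains the ratio $\phi$, in expected time $O(nK_{B'}(K_{B'}-J+1))$. This is at most $O(nK_{B'}^2)$.*

*Proof.* A covered set that is still feasible remains covered, because the member covering it costs no more. This applies to $U$, to $\emptyset^+$ and to the remaining reference points. In particular, $J\ge1$. Being greedy-like does not depend on the budget, so Lemmas 2 and 3 apply with $B'$. □

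**Corollary 1.** *Let $c(X)=\hat c(X)=|X|$, and let the run be complete for $B$. If the budget decreases, the ratio $\phi$ holds at once. If it increases to $B'$, the ratio is regained in $O(nK_{B'}(K_{B'}-K_B))$ expected time.*

*Proof.* Here a feasible set is terminal exactly when it has size $K_B$. After a final iteration, therefore, $R_0,\dots,R_{K_B}$ are greedy-like and all levels below $K_B$ are ready. This persists, by the first paragraph of the proof of Lemma 3. If $K_{B'}\le K_B$, then $R_{K_{B'}}$ is covered, and is feasible and terminal for $B'$, so Lemma 2 applies at once. Otherwise, use Theorem 2 with $J\ge K_B$. □

Theorems 7 and 8 of Bian *et al.* [2021] assert the two conclusions of Corollary 1 for general costs, with the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$, whenever that ratio has been reached for $B$. The following examples show that both assertions fail, even for complete runs. In each, $\alpha_f=1$ and $c=\hat c$ is additive. Thus $\tilde X$ is a true optimum, and the ratio in question is $(1-1/e)/2>0.316$.

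**Example 1 (decreasing budget).** Give items $v_1,\dots,v_5$ weight 20 and items $v_6,\dots,v_9$ weight 1. Let $f=c$ be the total weight, $B=100$ and $B'=80$. No set dominates another, $h_Z(X)=1$ whenever $X$ is heavier than $Z$, and $Z^+$ adds the missing item of largest index.

Let $Z_1=\{v_1\}$, let $Z_{i+1}=Z_i^+$ for $i=1,2,3$, and let $Z_5=\{v_1,\dots,v_5\}$. With positive probability, the first ten sets produced by step 2 are

$$\{v_9\},\ Z_1,\ Z_2,\ Z_2,\ Z_3,\ Z_3,\ Z_4,\ Z_4,\ Z_5,\ Z_5.$$

The tenth iteration is final, and the run is then complete for $B$. The members of $P$ have weights $0,1,20,21,22,23,24$ and $100$. For $B'$, the best feasible member achieves only the ratio $24/80=0.3$.

**Example 2 (increasing budget).** Let $m$ be large and even, and let $n=m^4$. Partition $V$ into sets $L$, $H$ and $A$ with $|L|=m$ and $|H|=16$. Items of $L$ cost $1/m$, and all others cost 1. Let

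$$f(X)=3\min\{1,|X\cap A|\}+\tfrac2m|X\cap L|+|X\cap H|.$$

Take $B=1$ and $B'=16$. Then $K_B=m$ and $K_{B'}=m+15$, so the asserted recovery time is $O(nm)$. We show that the expected recovery time is $\Omega(nm^2)$.

With probability $\Omega(1)$, the first two sets produced by step 2 are the same singleton from $A$. The run is then complete for $B$, and we raise the budget at that moment. Sets that avoid $H$ have value at most $5<0.316f(H)$, so recovery requires an item of $H$.

Consider the next $T=\lfloor m^2/5000\rfloor$ iterations. The probability that step 2 flips an item of $L\cup H$ in one of them is at most $T(m+16)/n=o(1)$. We follow the run until such a flip. Let $\ell$ be the largest value of $|X\cap L|$ over all sets $X$ that have been in $P$. Local search adds an item of $H$ only to a superset of $L$, so recovery requires $\ell=m$.

In one iteration, $\ell$ grows by at most one. It grows only if the selected set has exactly $\ell$ items of $L$, and hence lies in one of the 17 levels $\ell,\dots,\ell+16$. Each of the counts $0,\dots,\ell$ has occurred in $P$, each level admits at most 17 counts, and no level becomes empty. So at least $(\ell+1)/17$ levels are nonempty. Once $\ell\ge m/2$, the probability of growth is therefore at most $289/(\ell+1)\le578/m$. By Markov's inequality, $m/2$ such increases occur within $T$ iterations with probability at most $1156\,T/m^2<1/4$. Thus recovery takes $\Omega(m^2)$ expected iterations.

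Whatever the state, an iteration selects a nonempty set and flips nothing with probability at least $1/8$. Such an iteration reaches step 5 unless it creates a reference point, which happens at most $m+15$ times. Step 5 costs at least $n-m-15$ evaluations. The expected recovery time is therefore $\Omega(nm^2)=\Omega(nK_{B'}^2)$, which matches Theorem 2.

## 6 Conclusion

The main theorem on FPOMC follows from two separate facts. A greedy-like terminal set, or else the best singleton, has value at least $\phi f(\tilde X)$. FPOMC finds such a set by copying a best member of each level at most twice. The argument also gives a recovery time of $O(nK_{B'}^2)$ after a change of budget, which is tight in the worst case. We leave open whether $O(n^2K_B)$ expected time under budget $B$ suffices to obtain good solutions for all smaller budgets at once. Example 1 shows only that a complete run need not contain them.

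## References

[Badanidiyuru *et al.*, 2014] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

[Bian *et al.*, 2020] C. Bian, C. Feng, C. Qian, and Y. Yu. An efficient evolutionary algorithm for subset selection with general cost constraints. In *AAAI*, pages 3267–3274, 2020.

[Bian *et al.*, 2021] C. Bian, C. Qian, F. Neumann, and Y. Yu. Fast Pareto optimization for subset selection with dynamic cost constraints. In *IJCAI*, pages 2191–2197, 2021.

[Kempe *et al.*, 2003] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[Khuller *et al.*, 1999] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 70(1):39–45, 1999.

[Krause *et al.*, 2008] A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *Journal of Machine Learning Research*, 9:235–284, 2008.

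[Liu and Qian, 2024] D.-X. Liu and C. Qian. Biased Pareto optimization for subset selection with dynamic cost constraints. arXiv:2406.12383, 2024.

[Liu and Qian, 2025] D.-X. Liu and C. Qian. Improved theoretically-grounded evolutionary algorithms for subset selection with a linear cost constraint. In *ICML*, PMLR 267, pages 39275–39294, 2025.

[Qian *et al.*, 2017] C. Qian, J.-C. Shi, Y. Yu, and K. Tang. On subset selection with general cost constraints. In *IJCAI*, pages 2613–2619, 2017.

[Roostapour *et al.*, 2019] V. Roostapour, A. Neumann, F. Neumann, and T. Friedrich. Pareto optimization for subset selection with dynamic cost constraints. In *AAAI*, pages 2354–2361, 2019.

[Yaroslavtsev *et al.*, 2020] G. Yaroslavtsev, S. Zhou, and D. Avdiukhin. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*, 2020. arXiv:1910.05646.

[Zhang and Vorobeychik, 2016] H. Zhang and Y. Vorobeychik. Submodular optimization with routing constraints. In *AAAI*, pages 819–826, 2016.

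[Zhu *et al.*, 2024] Y. Zhu, S. Basu, and A. Pavan. Improved evolutionary algorithms for submodular maximization with cost constraints. In *IJCAI*, pages 7082–7090, 2024.
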